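# Memoryless Deterministic Compression Removes the Acceleration of Edge-Consensus Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The Communication Compressed Edge-Consensus Learning (C-ECL) compresses the dual updates of the Douglas–Rachford splitting. On two nodes with condition number $\kappa$, random sparsification preserves the accelerated $O(\sqrt\kappa)$ round complexity of the splitting. Top-$k$ sparsification, sign compression and rounding are natural alternatives. In this work, we prove that none of them preserves it. Our result covers every memoryless, deterministic, odd and contractive compressor that acts on blocks of fixed size and whose range is not dense. It also covers global top-$k$ with any fixed retained fraction below one. With the best constant hyperparameters, and in the worst case over the dimension and the losses, the complexity on two nodes is $\Theta(\kappa)$. Moreover, for blockwise deterministic, odd and contractive compressors, we determine the critical step size for convergence on all smooth strongly convex problems. It is given by a cyclic monotonicity condition, and it is zero unless the compressor is surjective.

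## 1 Introduction

Operator splitting methods such as the Edge-Consensus Learning (ECL) [2] handle heterogeneous data well, but they send a model-sized dual variable over every edge in every round. Takezawa, Niwa and Yamada [1] reduced this cost with the C-ECL, which compresses the update of each dual variable. They require the compressor to be contractive, odd and additive, and they use random sparsification.

Additivity allows the sender to work without knowing the receiver's dual variable. However, the sender can keep a copy of that variable, because only its own messages change it. The C-ECL can therefore be run with any compressor. In particular, it can use top-$k$, whose error on every vector is at most that of any other choice of $k$ coordinates. One would expect the guarantees of the C-ECL to extend to such compressors.

In this work, we show that they do not. Our contributions are as follows.

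- **A tight lower bound for each compressor (Theorem 1).** Fix a deterministic, odd and contractive block compressor with non-dense range, or global top-$k$ with a fixed fraction below one. On two nodes, in the worst case over dimensions and losses, every constant choice of hyperparameters needs $\Omega(\kappa)$ rounds per digit of accuracy. A suitable choice attains $O(\kappa)$. Thus, keeping the largest 99% of the coordinates costs $\Theta(\kappa)$ rounds, whereas keeping a random 1% costs $O(\sqrt\kappa)$.
- **An exact stability criterion (Theorem 2).** For a deterministic, odd and contractive block compressor $q$, the critical step size is the supremum of those $\theta$ for which $\mathrm{Id}-\theta q$ is cyclically monotone. Below it, the C-ECL converges linearly on every connected graph for all smooth strongly convex losses. Above it, the C-ECL can cycle on two nodes.

In both results, the compressor is given first, and only the problem is chosen adversarially.

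**Notation:** We write $\|\cdot\|$ for the Euclidean norm and $\mathrm{Id}$ for the identity map. The prefix $\delta$ denotes the difference of a variable between two rounds.

## 2 Related Work

In this section, we recall the C-ECL and review the closest results.

### 2.1 Communication Compressed Edge-Consensus Learning

The nodes of a connected graph seek the minimizer $w^\star$ of $\sum_i f_i$ over $\mathbb R^d$. Let $\mathcal N_i$ be the set of neighbors of node $i$. Let $A_{i|j}=1$ if $i<j$, and $A_{i|j}=-1$ otherwise. Given a penalty $\alpha>0$ and a step size $\theta>0$, the C-ECL starts from $z^0=0$ and iterates

$$
\begin{aligned}
w_i^r&=\operatorname{argmin}_w\Big\{f_i(w)+\frac\alpha2\sum_{j\in\mathcal N_i}\big\|A_{i|j}w-z^r_{i|j}/\alpha\big\|^2\Big\},\\
y^r_{i|j}&=z^r_{i|j}-2\alpha A_{i|j}w_i^r,\\
z^{r+1}_{i|j}&=z^r_{i|j}+\theta\,\mathrm{comp}\big(y^r_{j|i}-z^r_{i|j}\big).
\end{aligned}\tag{1}
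$$

Theorem 1 of [1] concerns compressors with $\mathbb E\|\mathrm{comp}(x)-x\|^2\le(1-\tau)\|x\|^2$. On two nodes, it requires $\tau\ge1-1/\kappa$ even for the best $\alpha$, so it does not cover a fixed compression level as $\kappa$ grows. Its proof uses strong convexity of the dual, which holds on two nodes but fails on larger connected graphs (cf. [5, Remark 5]). We do not rely on that theorem.

### 2.2 Coordinate Updates

With random sparsification, Eq. (1) is a random coordinate fixed-point iteration, whose convergence is well understood [4, 5]. On two nodes, take $\alpha=\sqrt{\mu L}$ and $\theta=1$, with $\mu,L$ as in Sec. 4.1. The uncompressed update is then a contraction with factor $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ [3, Theorem 1]. Let $\bar z$ be its fixed point. Retaining each coordinate with probability $p$ gives

$$
\mathbb E\|z^{r+1}-\bar z\|^2\le\Big(1-p+p\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^2\Big)\mathbb E\|z^r-\bar z\|^2\le\Big(1-\frac p{\sqrt\kappa}\Big)\mathbb E\|z^r-\bar z\|^2.\tag{2}
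$$

Cyclic updates converge with small steps [7]. For smooth strongly convex minimization, greedy selection has a better guarantee than random selection [6]. Our result reverses this comparison for the Douglas–Rachford splitting.

### 2.3 Biased Compression

Beznosikov et al. [8] showed that top-1 compression of local gradients can make distributed gradient descent diverge. Compressing differences repairs that example [9], and Eq. (1) already compresses differences. The tight analyses of error feedback [10] and the lower bounds of [11] take the worst case over a class of compressors. They therefore do not determine the behavior of a prescribed compressor.

Laude and Patrinos [12] proved convergence results for proximal point methods preconditioned by the gradient of a Legendre function. Our positive result in Theorem 2 likewise exploits a gradient structure. Our lower bound follows the strategy of Goujaud, Taylor and Dieuleveut [13] for the heavy-ball method: every tuning is either slow on a quadratic or admits a cycle, which is certified by convex interpolation [14]. The new ingredient is a multiscale construction of cycles that needs no regularity of the compressor.

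## 3 Compression Operators

In this section, we specify the compressors. We keep contractivity and oddness from [1] and drop additivity.

**Assumption 1 (Block compressor).** A fixed map $q:\mathbb R^b\to\mathbb R^b$ satisfies, for some $\sigma\in[0,1)$ and all $x$,
$$\|q(x)-x\|\le\sigma\|x\|,\qquad q(-x)=-q(x).$$
The dimension $d$ is a multiple of $b$, and $\mathrm{comp}$ applies $q$ to each block of $b$ coordinates.

**Assumption 2.** The range of $q$ is not dense in $\mathbb R^b$.

**Example 1.** With sign-symmetric tie-breaking, both assumptions hold for:

- top-$k$ with $1\le k<b$;
- the scaled sign $\|x\|_1\operatorname{sign}(x)/b$ with $b\ge2$;
- the truncated SVD of a matrix block, to a positive rank below the full rank;
- rounding to the nearest floating-point number, even with unbounded exponents.

**Example 2.** For $p\in(0,1)$, the operator $\mathrm{top}_p$ retains the $\lceil pd\rceil$ entries of largest magnitude in the whole vector, breaking ties by index. It is odd and contractive with $\sigma=\sqrt{1-p}$. It is not a block compressor, so we treat it separately.

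## 4 Convergence Analysis

In this section, we state our results. The proofs are given in Appendices A–C.

### 4.1 Assumptions

Every $f_i$ is $L$-smooth and $\mu$-strongly convex, with $0<\mu<L$ and $\kappa=L/\mu$. We define the worst-case rate on two nodes by
$$\rho(\alpha,\theta)=\sup_{d,f_1,f_2}\ \limsup_{r\to\infty}\ \max_i\|w_i^r-w^\star\|^{1/r}.$$
We say that the C-ECL *cycles* if $(w^r)$ is periodic and not constant.

A map $G$ is *cyclically monotone* if $\sum_{t<n}\langle G(x_t),x_{t+1}-x_t\rangle\le0$ whenever $x_n=x_0$. We set
$$\theta^\star=\sup\{\theta\ge0:\ \mathrm{Id}-\theta q\text{ is cyclically monotone}\}.$$

### 4.2 Convergence Rates

**Theorem 1.** Let $\mathrm{comp}$ satisfy Assumptions 1 and 2, or let $\mathrm{comp}=\mathrm{top}_p$. There is a constant $C\ge1$, depending only on $q$ or $p$, such that the following hold for all $\mu<L$.

(a) If $\min\{\alpha/\mu,\,L/\alpha\}\ge C\max\{\theta,1/\theta\}$, then the C-ECL cycles on some two-node problem.

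(b) For all $\alpha,\theta>0$, we have $\rho(\alpha,\theta)\ge1-C/\kappa$.

(c) For some $\alpha,\theta>0$, we have $\rho(\alpha,\theta)\le1-1/(C\kappa)$.

In particular, the tuning $\alpha=\sqrt{\mu L}$, $\theta=1$ of Eq. (2) admits a cycle as soon as $\kappa\ge C^2$.

**Theorem 2.** Suppose that Assumption 1 holds.

(a) If $0<\theta<\theta^\star$, then the C-ECL converges linearly to $w^\star$ for every connected graph, every $\alpha>0$, and all smooth strongly convex losses.

(b) If $\theta>\theta^\star$, then for every $\alpha>0$ the C-ECL cycles on some two-node problem with smooth strongly convex losses.

(c) If $\theta^\star>0$, then $q$ maps $\mathbb R^b$ onto $\mathbb R^b$.

For $q=\mathrm{Id}$, we recover the classical threshold $\theta^\star=1$. A compressor whose outputs are encoded by finite bit strings has countable range, so (b) and (c) give the following.

**Corollary 1.** Under Assumption 1, suppose that $q$ is not surjective, as is the case when its outputs are encoded by finite bit strings. Then, for every $\alpha,\theta>0$, the C-ECL cycles on some smooth strongly convex two-node problem.

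**Remark 1.** Theorems 1(b) and 2(b) hold on every connected $k$-regular bipartite graph, including the eight-node ring used in [1]. Assign the losses $kf_1$ and $kf_2$ to the two sides. By oddness and induction, $A_{i|j}z^r_{i|j}$ depends only on the side of $i$ and follows the two-node iteration.

## 5 Conclusion

In this work, we showed that the standard deterministic compressors raise the worst-case complexity of the C-ECL on two nodes from $O(\sqrt\kappa)$ to $\Theta(\kappa)$. We also showed that no constant step size makes them convergent for all penalties and losses. The dimension of our examples depends on $\theta$. Our lower bounds concern Eq. (1) with constant hyperparameters. They do not cover time-varying compressors, compressors with memory, or other algorithms.

## A Preliminary

In this section, we state the two cited theorems that we use besides Brouwer's fixed-point theorem. We then rewrite Eq. (1).

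**Interpolation** [14, Theorem 4]. Finitely many triples $(w^r,g^r,F^r)$ are points, gradients and values of an $L$-smooth, $\mu$-strongly convex function if and only if, for all $r,s$,
$$F^r-F^s-\langle g^s,\delta w\rangle\ge\frac\mu2\|\delta w\|^2+\frac{\|\delta g-\mu\,\delta w\|^2}{2(L-\mu)},\tag{3}$$
where $\delta w=w^r-w^s$ and $\delta g=g^r-g^s$.

**Cyclic monotonicity** [15, Theorem 24.8]. If $G:\mathbb R^b\to\mathbb R^b$ is cyclically monotone, then some finite convex function $\psi$ satisfies $G(x)\in\partial\psi(x)$ for all $x$.

Let $f(w)=\sum_if_i(w_i)$ and $(Bw)_{i|j}=A_{i|j}w_i$. Let $P$ exchange the components $i|j$ and $j|i$. Then Eq. (1) reads
$$\nabla f(w)+\alpha B^\top Bw=B^\top z,\quad y=z-2\alpha Bw,\quad x=Py-z,\quad z^+=z+\theta\,\mathrm{comp}(x).\tag{4}$$
By strong convexity, $w$ is a Lipschitz function of $z$.

If the residual $x$ vanishes, then $w_i=w^\star$ for all $i$. Indeed, $2\alpha Bw=z-Pz$ forces consensus, and the components of $\nabla f(w)=B^\top(z+Pz)/2$ sum to zero.

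On two nodes, we abbreviate the indices $1|2$ and $2|1$ to $1$ and $2$.

## B Construction of Cycles

In this section, we first prescribe the residuals and then find losses that generate them. Throughout, $q$ is odd and bounded on bounded sets.

### B.1 Loops

For a sequence $X=(x_t)$ in $\mathbb R^b$ and a lag $s\ge0$, define
$$\Delta(t,s)=\|x_{t+s}-x_t\|^2+2\theta\Big\langle\sum_{k=0}^{s-1}q(x_{t+k}),\ x_{t+s}-x_t\Big\rangle.$$
A *loop* is a periodic sequence. Its *profile* $D_X(s)$ is the average of $\Delta(t,s)$ over $t$. A loop is *balanced* if $q(x_t)$ has average zero. We write $X^h=(x_{\lfloor t/h\rfloor})$ for the sequence that holds each entry of $X$ for $h$ rounds.

For a loop of period $n$, define
$$
\begin{aligned}
S(s)&=\operatorname{avg}_t\big\langle x_{t+s}-x_t-\theta\,(q(x_{t+s})-q(x_t)),\ x_{t+s}-x_t\big\rangle,\\
a(s)&=\operatorname{avg}_t\big(\langle q(x_t),x_{t+s}\rangle-\langle q(x_{t+s}),x_t\rangle\big),
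\end{aligned}
$$
and interpolate linearly between integers. Both functions are $n$-periodic and vanish at $0$. The function $S$ is even, and $a$ is odd.

**Lemma 1.** For integers $h\ge1$ and $s\ge0$,
$$D_{X^h}(s)=S(s/h)+2\theta h\int_0^{s/h}a.\tag{5}$$
Consequently:

(i) If $s\le h$, then $hD_{X^h}(s)=S(1)s+\theta a(1)s^2$.

(ii) $D_{X^h}(s)/h$ is bounded uniformly in $s$ and $h$.

(iii) If $n\in\{3,4\}$ and $a(1)<0$, then with $\bar s=\operatorname{dist}(s,nh\mathbb Z)$,
$$hD_{X^h}(s)\le(\max S)\,\bar s-\theta|a(1)|\,\bar s^2/4.$$

*Proof.* Put $c(k)=\operatorname{avg}_t\langle q(x_t),x_{t+k}\rangle$, so that $a(k)=c(k)-c(-k)$. The second term of $\Delta$ has average
$$2\theta\Big[\sum_{k=1}^{s-1}a(k)+c(s)-c(0)\Big].$$
Moreover,
$$2c(s)-2c(0)=a(s)-\operatorname{avg}_t\langle q(x_{t+s})-q(x_t),x_{t+s}-x_t\rangle.$$
The trapezoid rule now gives Eq. (5) for $h=1$.

For $s=jh+k$ with $0\le k<h$, a lag $s$ in $X^h$ is a lag $j+1$ in $X$ for a fraction $k/h$ of the starting times, and a lag $j$ otherwise. Thus $X^h$ has the functions $S(\cdot/h)$ and $a(\cdot/h)$, which proves Eq. (5).

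Claim (i) follows from linearity on $[0,1]$. Claim (ii) holds because $S$ and $u\mapsto\int_0^ua$ are periodic. These two functions are also even, so in (iii) we may assume $u=s/h\le n/2\le2$. Then $S(u)\le u\max S$. Since $a(n/2)=0$, we have $a\le0$ on $[0,n/2]$. Therefore
$$2\int_0^ua\le a(1)\min\{u,1\}^2\le a(1)u^2/4.\qquad\square$$

**Lemma 2.** Let $X_1,\dots,X_m$ be balanced loops of common period $2H$ on which $\|q\|\le M$, where $M>0$. Suppose that, for some $\varepsilon\in(0,1]$,
$$\frac1m\sum_jD_{X_j}(s)\le-\varepsilon\,\theta^2M^2s^2\qquad(1\le s\le H).$$
If $\min\{\alpha/\mu,L/\alpha\}\ge4/\varepsilon$, then the C-ECL with blockwise $q$ cycles on some two-node problem.

*Proof.* Let $x^r$ stack the entries $r,\dots,r+2H-1$ of all the loops. Set
$$u^0=0,\qquad u^{r+1}=u^r+\theta\,\mathrm{comp}(x^r),\qquad v^r=u^r+x^r.$$
These sequences are $2H$-periodic because the loops are balanced. For two rounds at distance $1\le s\le H$, we have $\|\delta u\|^2\le2Hm\,\theta^2M^2s^2$ and
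$$\|\delta v\|^2-\|\delta u\|^2=2H\sum_jD_{X_j}(s)<0.$$
Hence $u^r$ is not constant, and $\|\delta v\|^2\le(1-\varepsilon)\|\delta u\|^2$ for every pair of rounds.

In each round, define
$$z_1=(u,u),\quad y_1=(v,-v),\quad z_2=(u,-u),\quad y_2=(v,v),$$
$$w_i=A_i(z_i-y_i)/(2\alpha),\qquad g_i=A_i(z_i+y_i)/2.$$
The residuals are $y_2-z_1=(x,x)$ and $y_1-z_2=(x,-x)$, and $g_i+\alpha w_i=A_iz_i$. Thus these sequences follow Eq. (4), provided that $\nabla f_i(w_i^r)=g_i^r$.

Fix $i$ and omit it. Every $z^r$ is orthogonal to every $y^s$, so $\langle g^r,w^s\rangle$ is symmetric in $r$ and $s$. With $F^r=\langle g^r,w^r\rangle/2$, the left side of Eq. (3) equals $\langle\delta g,\delta w\rangle/2$. Then Eq. (3) is equivalent to the nonnegativity of
$$4\alpha^2\langle\delta g-\mu\delta w,\ L\delta w-\delta g\rangle=(\alpha-\mu)(L-\alpha)\|\delta z\|^2-(\alpha+\mu)(L+\alpha)\|\delta y\|^2.$$
This holds because
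$$\frac{(\alpha-\mu)(L-\alpha)}{(\alpha+\mu)(L+\alpha)}\ge\Big(1-\frac{2\mu}\alpha\Big)\Big(1-\frac{2\alpha}L\Big)\ge1-\varepsilon.$$
Hence the losses exist. Finally, $2\alpha\|\delta w\|\ge\|\delta z\|$ by orthogonality, so $w^r$ is not constant. $\square$

### B.2 A Negative Profile at Every Lag

We combine three kinds of loops: descent paths for short lags, triangles for intermediate lags, and a square for long lags. The additive term $\beta$ and the parameter $\Lambda$ below are needed only for $\mathrm{top}_p$.

**Lemma 3.** Let $q$ be odd with non-dense range, and let $\|q(x)-x\|\le\sigma\|x\|+\beta$ for some $\sigma\in[0,1)$ and $\beta\ge0$. There are constants $R_0,W_0$ depending only on $q$, and for each $\Lambda\ge0$ a constant $C_\Lambda$, with the following property.

For every $\theta\in(0,1]$, there are an integer $H\le C_\Lambda\theta^{-2}$ and finitely many balanced loops of period $2H$ in the ball of radius $R_0$. They carry positive rational weights of total at most $W_0$, and the weighted sum $E$ of their profiles satisfies
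$$E(s)\le-\frac{\Lambda s+\theta s^2}H\qquad(1\le s\le H).\tag{6}$$

*Proof.* In this proof, the positive constants $c,C,c_k,C_k$ depend only on $q$.

Choose $\nu$ with $\|q(x)-\nu\|\ge c_0$ for all $x$. The map $x\mapsto x-q(x)+\nu$ sends the ball of radius $R=(\beta+\|\nu\|)/(1-\sigma)$ into itself and has no fixed point. By Brouwer's theorem, $q$ is discontinuous at some point $x_*$.

Let $J\ge0$ be the integer with $1/2<\theta2^J\le1$. We will choose an integer $K\ge1$, a rational $\zeta\in(0,1]$, and a power of two $h_0$, all independently of $\theta$. Put
$$h_j=4^jh_0,\qquad H=6Kh_J,\qquad m=\min\{s,h_0\}.$$
Let $N(s)$ be the number of $h\in\{1,2,4,\dots,h_0\}$ with $h\ge s$.

**Step 1: Triangles.** There are points $x'$ arbitrarily close to $x_*$ with $\|q(x')-q(x_*)\|\ge c$. For $\ell\in[\theta,1]$, put
$$x''=x_*-\ell\,\frac{q(x')-q(x_*)}{\|q(x')-q(x_*)\|}.$$
The loop $T_\ell=(x_*,x',x'')$ satisfies
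$$3a(1)=\langle q(x')-q(x_*),x''-x_*\rangle-\langle q(x'')-q(x_*),x'-x_*\rangle.$$
Taking $x'$ close enough to $x_*$, and within distance $\ell$, we obtain $3a(1)\le-c\ell/2$ and $\max S\le4\ell^2+C\theta\ell\le C\ell^2$.

For $0\le j\le J$, we give weight $2^{-j}$ to the loop $T_{\theta2^j}$ held for $h_j$ rounds. By Lemma 1(iii), its weighted profile is at most
$$\frac{\theta^2}{h_0}\big(C2^{-j}\bar s-c\,4^{-j}\bar s^2\big),\qquad\bar s=\operatorname{dist}(s,3h_j\mathbb Z)\le s.$$
If $s\le h_J$, the least $j$ with $s\le h_j$ has $\bar s=s$ and $4^{-j}s^2\ge sm/4$. Hence the triangles together contribute at most
$$\frac{\theta^2}{h_0}\big(C_1s-c_1sm\,\mathbf 1_{s\le h_J}\big).\tag{7}$$
Their periods divide $H$, so their profiles are averages over $0\le t<H$.

**Step 2: Descent paths.** Let $\chi_0=0$ and $\chi_{r+1}=\chi_r-\theta(q(\chi_r)-\nu)$. Since $\theta\le1$, this sequence stays in the ball of radius $R$ by convexity. Its increments $\pi_r=\chi_{r+1}-\chi_r$ satisfy $c_0\theta\le\|\pi_r\|\le C\theta$.

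Fix $h\in\{1,2,4,\dots,h_0\}$ and let $x_t=\chi_{\lfloor t/h\rfloor}$. Then $\theta q(x_t)=\theta\nu-(x_{t+h}-x_t)$. With $\xi=x_{t+s}-x_t$, we can write
$$\Delta(t,s)=2\theta s\langle\nu,\xi\rangle+\Delta',\qquad\Delta'=\|\xi\|^2-2\langle Y,\xi\rangle,\qquad Y=\sum_{k=0}^{s-1}(x_{t+k+h}-x_{t+k}).$$
Summed over $0\le t<H$, the term $2\theta s\langle\nu,\xi\rangle$ telescopes to at most $C\theta s^2$.

For any $s$, we have $Y=\sum_{k=0}^{h-1}(x_{t+s+k}-x_{t+k})=h\xi+Y'$ with $\|Y'\|\le C\theta h$. Thus
$$\Delta'\le-h\|\xi\|^2-2\langle Y',\xi\rangle\le\|Y'\|^2/h\le C\theta^2h.$$

For $s\le h$, we have $\xi=0$ unless $t=(r+1)h-k$ with $1\le k\le s$. In that case $\xi=\pi_r$ and $Y=k\pi_r+(s-k)\pi_{r+1}$. Summing $\Delta'$ over $k$ gives
$$-s^2\|\pi_r\|^2-s(s-1)\langle\pi_r,\pi_{r+1}\rangle\le-s\|\pi_r\|^2+\frac{s(s-1)}2\big(\|\pi_{r+1}\|^2-\|\pi_r\|^2\big).$$
The sum over $0\le r<H/h$ is therefore at most $-c_0^2\theta^2sH/h+C\theta^2s^2$.

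We give this path the weight $\zeta h/h_0$. The squares of those $h$ below $s$ sum to at most $2m^2$. Hence the weighted averages of $\Delta(t,s)$ over $0\le t<H$ add up to at most
$$\frac{\zeta\theta^2}{h_0}\big(C_2m^2-c_2sN(s)\big)+\frac{C\theta s^2}H.\tag{8}$$

**Step 3: Closing the loops.** We replace each sequence from Steps 1 and 2 by the loop
$$(x_0,\dots,x_{H-1},-x_0,\dots,-x_{H-1}).$$
By oddness, this loop is balanced, and its profile is the average of its terms $\Delta(t,s)$ over $0\le t<H$. At most $s$ of these terms have changed, each by at most $C(1+\theta s)$. The weights total at most $4$. This change and the last term of Eq. (8) together cost at most $C_3(s+\theta s^2)/H$.

**Step 4: The square.** There are $e,e'$ with $\langle q(e),e'\rangle<\langle q(e'),e\rangle$. Otherwise equality would hold for all pairs, and $q$ would be linear, hence continuous. The loop $(e,e',-e,-e')$ is balanced and has
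$$a(1)=\langle q(e),e'\rangle-\langle q(e'),e\rangle<0.$$
We hold it for $H/2$ rounds. By Lemma 1(iii), its profile is at most $(C_4s-c_4\theta s^2)/H$ for $s\le H$. We give it an integer weight $W\ge(C_3+2)/c_4$ and set $W_0=W+4$. All the loops lie in a ball that depends only on $q$.

**Step 5: Choice of parameters.** Choose $K\ge C_3+C_4W+\Lambda$. Then choose $\zeta$ with $\zeta C_2\le\min\{c_1/2,\,1/(12K)\}$. Note that $K/H=1/(6h_J)\le\theta^2/h_0$. Adding the bounds above and using $m^2\le sm$, we obtain
$$E(s)+\frac{\Lambda s+\theta s^2}H\le\frac{\theta^2s}{h_0}\Big[C_1+1+\zeta C_2m-c_1m\mathbf 1_{s\le h_J}-\zeta c_2N(s)\Big]-\frac{\theta s^2}H.$$
Let $s_0=\lceil2(C_1+1)/c_1\rceil$. Choose $h_0\ge\max\{s_0,\,12K(C_1+1)\}$ so large that $\zeta c_2N(s_0)\ge C_1+1$. There are three cases.

- If $s\le s_0$, the bracket is at most $C_1+1-\zeta c_2N(s_0)\le0$.
- If $s_0<s\le h_J$, then $m\ge s_0$, and the bracket is at most $C_1+1-c_1m/2\le0$.
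- If $s>h_J$, the first term is at most $\theta s\,[(C_1+1)/h_0+\zeta C_2]\le\theta s/(6K)\le\theta s^2/H$.

This proves Eq. (6). Finally, $H\le6Kh_0\theta^{-2}$, and $K,h_0$ depend only on $q$ and $\Lambda$. $\square$

## C Convergence Analysis of C-ECL

In this section, we prove the two theorems. Contractivity gives
$$\langle\mathrm{comp}(x),x\rangle\ge(1-\sigma)\|x\|^2,\qquad(1-\sigma)\|x\|\le\|\mathrm{comp}(x)\|\le2\|x\|.\tag{9}$$

### C.1 Proof of Theorem 1

**Part (a).** First, let $\theta\le1$ and consider a block compressor. Apply Lemma 3 with $\Lambda=0$, and repeat the loops in proportion to their rational weights. Their mean profile is at most $-\theta s^2/(W_0H)\le-c\theta^3s^2$. Thus Lemma 2 applies with $\varepsilon=c'\theta$, where $c'>0$ depends only on $q$.

For $\mathrm{top}_p$, apply Lemma 3 to the scalar map $q(x)=x\mathbf 1_{|x|\ge1}$, with $\sigma=0$ and $\beta=1$. Take an integer $W'\ge pW_0/(1-p)$ and $\Lambda=4W'$. Add the balanced loop $(1,-1)^H$ with weight $W'$. By Lemma 1(i), its profile is at most $4s/H$, so the weighted sum is still at most $-\theta s^2/H$. Lemma 2 again applies with $\varepsilon=c'\theta$, and gives a cycle for $q$ in some dimension $d_0$.

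Every residual of this cycle consists of complete periods of the loops, up to sign. Hence all residuals have the same number $k$ of entries of magnitude at least $1$. The added loop ensures $k\ge pd_0$. Since $\lceil pd\rceil$ grows in steps of at most one, some $d\ge d_0$ has $\lceil pd\rceil=k$. We append $d-d_0$ coordinates with the loss $\frac\mu2\|\cdot\|^2$, on which all variables stay zero. Then $\mathrm{top}_p$ agrees with $q$ on every residual, so it generates the same cycle.

For $\theta>1$, we use the loops built for step size $1$. Each $\Delta(t,s)$ is at most $\theta$ times its value at step size $1$. The mean profile is thus at most $-c\theta s^2$, and Lemma 2 applies with $\varepsilon=c'/\theta$. $\square$

**Part (b).** Take $\lambda\in\{\mu,L\}$, $\iota\in\{\pm1\}$ and $e\ne0$. Put
$$\gamma=\frac{\lambda-\alpha}{\lambda+\alpha},\qquad\eta=1-\iota\gamma>0.$$
For $f_i(w)=\frac\lambda2\|w\|^2-\langle b_i,w\rangle$, Eq. (4) gives $y_i=\gamma z_i-2\alpha A_ib_i/(\lambda+\alpha)$. Choose $b_1,b_2$ so that $y_1=\gamma z_1+\iota e$ and $y_2=\gamma z_2+e$.

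By oddness, $z_2^r=\iota z_1^r$ for all $r$. The first residual $x_1=e-\eta z_1$ satisfies
$$x_1^+=x_1-\theta\eta\,\mathrm{comp}(x_1),\qquad w_1-w^\star=-\frac{x_1}{\eta(\lambda+\alpha)}.$$
By Eq. (9),
$$\rho(\alpha,\theta)\ge\max\{1-2\theta\eta,\ (1-\sigma)\theta\eta-1\}.\tag{10}$$

Put $\theta_0=2/(1-\sigma)$. One choice of $\iota$ gives $\eta\ge1$, so $\rho\ge1$ when $\theta\ge\theta_0$. We also have $\rho\ge1$ when (a) applies. In the remaining case,
$$\min\{\alpha/\mu,L/\alpha\}<C\max\{\theta,1/\theta\}\le C\theta_0^2/\theta.$$
The choice $(\lambda,\iota)=(L,1)$ gives $\eta\le2(\alpha/\mu)/\kappa$, and the choice $(\mu,-1)$ gives $\eta\le2(L/\alpha)/\kappa$. For one of them, Eq. (10) yields $\rho\ge1-4C\theta_0^2/\kappa$. Enlarging $C$ proves (b). $\square$

**Part (c).** We use a variant of the Douglas–Rachford envelope [16]. On two nodes, $y=z-\nabla G(z)$, where
$$G(z)=2\alpha\sum_i\big(f_i+\tfrac\alpha2\|\cdot\|^2\big)^*(A_iz_i).$$
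The function $G$ is $\ell$-smooth with $\ell=2\alpha/(\mu+\alpha)$, and strongly convex with modulus $2\alpha/(L+\alpha)\ge\ell/\kappa$. Choose $\alpha$ so that $\ell=(1-\sigma)/8$, and set $\theta=(1-\sigma)/48$. The map $z\mapsto Py$ is then a $(1-\ell/\kappa)$-contraction. Let $\bar z$ be its fixed point and $e=z-\bar z$, so that $\|e\|\le\kappa\|x\|/\ell$.

Define
$$F(z)=G(z)-\tfrac12\langle z,(I-P)z\rangle,\qquad V=F+\tfrac12\|x\|^2.$$
We have $\nabla F=-Px$ and $I-P\succeq0$, so $\delta F\le-\langle Px,\delta z\rangle+\frac\ell2\|\delta z\|^2$. Also, $\delta x=(P-I)\delta z-P\,\delta\nabla G$ and $\|\delta x\|\le2\|\delta z\|$. Together with Eq. (9), these give
$$\delta V\le-\langle x,\delta z\rangle+\ell\|x\|\|\delta z\|+3\|\delta z\|^2\le-c\|x\|^2,\qquad c=\theta(1-\sigma)/2.$$
The same inequality holds for $\mathrm{comp}=\mathrm{Id}$, whose iterates converge to $\bar z$ from any starting point. Hence $V(z)-V(\bar z)\ge c\|x\|^2$ for all $z$.

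For an upper bound, put $Q=\langle e,(I-P)e\rangle$. Convexity of $G$ gives $F(z)-F(\bar z)\le\|x\|\|e\|+Q/2$. By cocoercivity, the vector $g=\nabla G(z)-\nabla G(\bar z)=(I-P)e-Px$ satisfies $\|g\|^2\le\ell\langle g,e\rangle$. Thus
$$2Q=\|g+Px\|^2\le2\ell\,(Q+\|x\|\|e\|)+2\|x\|^2,$$
so $Q\le\|x\|\|e\|+2\|x\|^2$. It follows that $V(z)-V(\bar z)\le C'\kappa\|x\|^2$, with $C'$ depending only on $\sigma$.

Therefore $V-V(\bar z)$ contracts by the factor $1-c/(C'\kappa)$ in each round. It controls $\|x\|^2$, hence $\|e\|^2$ and $\|w_i-w^\star\|^2$, which proves (c). $\square$

### C.2 Proof of Theorem 2

Suppose that $\mathrm{Id}-\theta'q$ is cyclically monotone for some $\theta'>0$. Let $\psi$ be a convex potential with $\psi(0)=0$, and put $\varphi=(\frac12\|\cdot\|^2-\psi)/\theta'$. The subgradient inequality becomes
$$\varphi(x')\le\varphi(x)+\langle q(x),x'-x\rangle+\frac{\|x'-x\|^2}{2\theta'}.\tag{11}$$
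The function $\varphi$ is continuous, and $\varphi(x)=\int_0^1\langle q(tx),x\rangle\,dt$. Hence $\frac{1-\sigma}2\|x\|^2\le\varphi(x)\le\|x\|^2$.

**Part (c).** For any $\nu$, the function $\varphi-\langle\nu,\cdot\rangle$ has a minimizer $x$. Taking $x'=x-\theta'(q(x)-\nu)$ in Eq. (11) gives $0\le-\frac{\theta'}2\|q(x)-\nu\|^2$. Thus $q(x)=\nu$. $\square$

**Part (a).** Choose $\theta'>\theta$ as above, and let $\Phi(x)$ be the sum of $\varphi$ over all blocks of the residual. For consecutive rounds, Eq. (4) gives
$$2\langle\delta z,\delta x\rangle+\|\delta x\|^2=\|\delta y\|^2-\|\delta z\|^2=-4\alpha\langle\delta\nabla f,\delta w\rangle\le-4\alpha\mu\|\delta w\|^2.$$
Since $\delta z=\theta\,\mathrm{comp}(x)$, Eq. (11) yields
$$\delta\Phi\le-\frac{2\alpha\mu}\theta\|\delta w\|^2-\Big(\frac1{2\theta}-\frac1{2\theta'}\Big)\|\delta x\|^2.\tag{12}$$

Let $\Pi$ be the orthogonal projection onto $\operatorname{range}B+\operatorname{range}(P-I)$. Its kernel is $\ker B^\top\cap\ker(P-I)$. Moreover,
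$$B^\top\delta z=\delta\nabla f+\alpha B^\top B\,\delta w,\qquad(P-I)\delta z=\delta x+2\alpha PB\,\delta w.$$
Hence $\|\Pi\delta z\|\le C(\|\delta w\|+\|\delta x\|)$, with $C$ independent of the round.

The residual $x=(P-I)y-2\alpha Bw$ lies in the range of $\Pi$. By Eq. (9),
$$\theta(1-\sigma)\|x\|^2\le\langle\delta z,x\rangle\le\|\Pi\delta z\|\,\|x\|.$$
Thus Eq. (12) gives $\delta\Phi\le-c\|x\|^2\le-c\,\Phi$ for some $c>0$. The residuals and the increments of $z$ therefore decay geometrically. So $z^r$ converges linearly to a point with zero residual, and $w_i^r$ converges linearly to $w^\star$ by Appendix A. $\square$

**Part (b).** Since $\mathrm{Id}-\theta q$ is not cyclically monotone, some loop $X$ satisfies
$$D_X(1)=-2\operatorname{avg}_t\langle x_t-\theta q(x_t),\ x_{t+1}-x_t\rangle<0.$$
Replace $X$ by many repetitions of $X$ followed by as many repetitions of $-X$. The new loop is balanced. Only two transitions have changed, so $D_X(1)=S(1)+\theta a(1)$ remains negative. Reversing a loop preserves $S$ and negates $a$, so we may also assume $a(1)\le0$.

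Suppose first that $\langle q(e),e'\rangle=\langle q(e'),e\rangle$ for all $e,e'$. Then $q$ is linear and $a\equiv0$, so $S(1)<0$. Hence $\langle e-\theta q(e),e\rangle<0$ for some $e$. The balanced loop $(e,-e)$, with $H=1$, then has a negative profile at lag $1$.

Otherwise, there is a square $(e,e',-e,-e')$ with $a(1)<0$. Let $n$ be the period of $X$, and let $h_0$ be a power of two. Take $h$ copies of $X^h$ for each $h\in\{1,2,4,\dots,h_0\}$. Add $Wnh_0$ copies of the square held for $nh_0$ rounds. All these loops are balanced and have period $2H$, where $H=2nh_0$.

Define $N(s)$ as in Lemma 3. We use Lemma 1(i) for $h\ge s$, Lemma 1(ii) for $h<s$, and Lemma 1(iii) for the square. For $1\le s\le H$, the profiles then sum to at most
$$D_X(1)\,sN(s)+Cs^2+W(Cs-cs^2),$$
where $c,C>0$ do not depend on $h_0$ or $W$. Choose an integer $W\ge(C+1)/c$. The sum is then at most $s\,[D_X(1)N(s)+WC-s]$. This is negative for $s>WC$, and it is negative for $s\le WC$ once $h_0$ is large.

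In both cases, the mean profile is negative at each of the finitely many lags $1\le s\le H$. Lemma 2 therefore applies for some $\varepsilon\in(0,1]$, with $\mu=\varepsilon\alpha/4$ and $L=4\alpha/\varepsilon$. $\square$
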